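# First order asymptotic theory for analytic models of growing dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how large the dimension $p$ of an analytic model may be, compared with its index $\lambda$, before the local maximum likelihood estimator ceases to be asymptotically normal. Skovgaard (1990, Chapter 4, Theorem 3.3) proved asymptotic normality for fixed $p$ as $\lambda\to0$, without any assumption of independence. Our main result, Theorem 4.2, keeps his assumptions but allows any dimension with

$$p\lambda^2\log(1/\lambda)\le c, \tag{1.1}$$

where $c$ is an absolute constant. In this range every linear function of the estimator, centred at its mean and standardized by the Fisher information, has a distribution function within $C(\lambda+p\lambda^2)$ of the standard normal one. For $n$ replications of a model with bounded index, the range is $p\le cn/\log n$ and the error is of order $n^{-1/2}+p/n$.

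Section 2 contains the setup, and Section 3 a representation on which the proof in Section 4 rests. In Section 5 the bias is removed, with no loss in the range or in the rate. The examples in Section 6 show that the rate is optimal. The example in Section 7 shows that a logarithmic factor is really needed: the theorem becomes false if $\log(1/\lambda)$ in (1.1) is raised to any power below $1/2$. The exact power, between $1/2$ and $1$, is not determined here. For linear exponential families no logarithm is needed.

Asymptotic normality in growing dimension goes back to work such as Portnoy (1988) and He and Shao (2000), where $p^2/n$ must be small. The same restriction appears in Spokoiny (2017), whose general theory does not use independence. For independent replications, Lin, Su, Mou, Ding and Wainwright (2024) subtract a bias term and obtain $p^{3/2}/n\to0$, up to logarithms. Koltchinskii (2022) reaches $p\le n^\alpha$, $\alpha<1$, when a normal approximation for an initial estimator is available. Koltchinskii and Wahl (2021) treat log-concave location families, and Chang and Kuchibhotla (2026) give further debiased estimators of smooth functionals. For convex criteria of regression type with independent observations, $p$ may be proportional to $n$; see Lei, Bickel and El Karoui (2018) and Louart (2026). Berry–Esseen bounds for the estimator are given by Pinelis (2016) for $p=1$ and, over convex sets with error $p^{9/4}/\sqrt n$, by Shao and Zhang (2022).

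Most of these results need less smoothness than analyticity. Those that go beyond $p^2/n\to0$, however, assume independence, a special structure, or a normal approximation. Here the only probabilistic assumption is a bound on cumulants in fixed directions. To our knowledge the range (1.1), the optimal rate in this range, and the need for a logarithm are all new in that generality.

## 2 Analytic models of arbitrary dimension

This section fixes the notation and gives the basic estimates for the log-likelihood function. As all bounds are non-asymptotic, a single model is considered.

Let $\ell(\beta)$, $\beta\in B\subseteq\mathbf R^p$, be the log-likelihood function and $D_k$ its $k$th differential at a fixed point $\beta_0$. Probabilities and cumulants refer to $\beta_0$ unless a subscript is shown. The Fisher information $I(\beta)$ is the variance of the score. It is assumed positive definite at $\beta_0$, and coordinates are chosen so that $I(\beta_0)$ is the identity $\mathbf 1$. The Euclidean norm $|\cdot|$ is then the Fisher information norm.

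For complex vectors, $|z|$ is the Hermitian norm and $u\cdot z=\sum u_jz_j$. The closed complex ball of radius $r$ around zero is $\mathbb B(r)$, and holomorphic on a closed set means holomorphic in a neighbourhood of it. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Conditions 2.1.** *For a number $0<\lambda\le1/3$:*

*(A) The ball $|\beta-\beta_0|<1/\lambda$ lies in $B$. On this ball the distributions are mutually absolutely continuous and $\ell$ is almost surely real analytic.*

*(B) For all $m\ge2$, $k_j\ge1$ and $v_j\in\mathbf R^p$,*

$$\big|\operatorname{cum}\{D_{k_1}(v_1^{k_1}),\dots,D_{k_m}(v_m^{k_m})\}\big|\le(m-1)!\,\lambda^{k_1+\dots+k_m-2}\prod_j k_j!\,|v_j|^{k_j}. \tag{2.1}$$

The smallest $\lambda$ in (2.1) is Skovgaard's index. His Conditions 2.1 (B)–(D) imply the present ones with $\lambda_n\to0$; one takes the larger of the index and the inverse radius of analyticity. Passing to $n$ independent replications divides $\lambda$ by $\sqrt n$. In regression models the index may grow with $p$, so it is $\lambda^{-2}$, rather than the number of observations, that plays the role of the sample size.

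Put $h=\lambda^2$ and use the parameter $\theta=\lambda(\beta-\beta_0)$. Define

$$L(\theta)=h\{\ell(\beta_0+\theta/\lambda)-\ell(\beta_0)\},\qquad W_k(\theta)=h\lambda^{-k}(D_k-\mathrm ED_k)(\theta^k)/k!,$$

and $W=\sum_{k\ge1}W_k$. Then (2.1) says that, for real $\theta_j$,

$$|\operatorname{cum}\{W_{k_1}(\theta_1),\dots,W_{k_m}(\theta_m)\}|\le(m-1)!\,h^{m-1}\prod_j|\theta_j|^{k_j}. \tag{2.2}$$

Consider variables $Z=\int W\,d\mu$, where $\mu$ is a complex measure on $\mathbb B(1/4)$. Let $[Z]$ be the infimum of the total variation of $\mu$ over all such representations. Write

$$K(Z)=\sum_{m\ge2}h^{1-m}\operatorname{cum}_m(Z)/m!,$$

and let $K'(Z;Z_1)$ and $K''(Z;Z_1,Z_2)$ be the directional derivatives of $K$.

**Lemma 2.2.** *Under Conditions 2.1 the following assertions hold.*

*(1) $W$ is almost surely holomorphic for $|\theta|<1/2$. If $[Z]\le1/4$, then $\mathrm Ee^{Z/h}=e^{K(Z)/h}$ and*

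$$|K(Z)|\le[Z]^2,\qquad|K'(Z;Z_1)|\le2[Z][Z_1],\qquad|K''(Z;Z_1,Z_2)|\le2[Z_1][Z_2].$$

*(2) For $\theta\in\mathbb B(1/8)$,*

$$[W(\theta)]\le8|\theta|,\qquad[u\cdot\nabla W(\theta)]\le8|u|,\qquad[u\cdot\nabla^2W(\theta)v]\le C|u||v|.$$

*(3) For real $|\theta|\le1/32$ we have $L=W+\bar L$, where $\bar L(\theta)=-K(W(\theta))$.*

*(4) For $0<\eta\le1/2$, the event $\Omega_\eta=\{\sup_{\mathbb B(1/8)}|W|\le\eta\}$ satisfies $\mathrm P(\Omega_\eta^c)\le4^{p+1}e^{-\eta^2/(8h)}$.*

*Proof.* A homogeneous polynomial $P$ of degree $k$ satisfies

$$P(x+iy)=\frac{2^k}{2\pi}\int_0^{2\pi}P(x\cos t+y\sin t)e^{ikt}\,dt.$$

This extends (2.2) to complex arguments, with $2|\theta_j|$ in place of $|\theta_j|$. Since $\overline{W_k(\theta)}=W_k(\bar\theta)$, we get $\mathrm E|W_k(\theta)|^2\le h(2|\theta|)^{2k}$. The $L^2$ norms of the $W_k$ over a ball of radius less than $1/2$ therefore have an almost surely finite sum, which gives locally uniform convergence. The same cumulant bounds, applied to the tails of the series, give convergence of all moments, uniformly on $\mathbb B(1/4)$. As $\sum2^{-k}=1$, multilinearity yields

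$$|\operatorname{cum}(Z_1,\dots,Z_m)|\le(m-1)!\,h^{m-1}[Z_1]\cdots[Z_m].$$

The three inequalities in (1) follow by summation. The real and imaginary parts of $Z$ have seminorms at most $[Z]$. Their cumulant series, and hence their moment series, converge at $\pm2/h$. Thus $\mathrm Ee^{|Z|/h}<\infty$, and the identity in (1) follows by termwise integration.

Assertion (2) follows from Cauchy's formula on complex lines and $W(0)=0$.

The real analytic function $L-W$ has non-random Taylor coefficients at zero, so it is non-random. The equation $\mathrm Ee^{L(\theta)/h}=1$ identifies it and proves (3).

For (4), apply the mean value property to $e^{aW/h}$ on balls of radius $1/8$ inside $\mathbb B(1/4)$. The ratio of the volumes is $4^p$, so for $|a|\le1/4$,

$$\mathrm E\sup_{\mathbb B(1/8)}|e^{aW/h}|\le4^pe^{|a|^2/h}.$$

Now use Markov's inequality with $a=\pm\eta/\sqrt8$ and $a=\pm i\eta/\sqrt8$. ∎

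Cumulants of values and derivatives of $W$ are holomorphic in the points of evaluation, and the series for $K$ converge uniformly. Hence all functions built from $K$ below are holomorphic, and real at real points. In particular (3) extends $L$ to complex arguments. The function $\bar L$ is bounded on $\mathbb B(1/32)$, and its Taylor series begins with $-\theta\cdot\theta/2$.

Put $H(\theta)=\theta+\nabla L(\theta)$. Cauchy's inequalities show that on $\Omega_\eta$,

$$|\nabla L(\theta)|+\|DH(\theta)\|\le C(|\theta|+\eta),\qquad\theta\in\mathbb B(1/64). \tag{2.3}$$

Fix absolute constants $\delta\le1/64$ and $\eta_0$ so small that, on $\Omega_{\eta_0}$,

$$|H(0)|\le\delta/2,\qquad\|DH\|\le1/16\quad\text{on }\mathbb B(\delta). \tag{2.4}$$

**Definition 2.3.** *A local maximum likelihood estimator (LMLE) is a measurable maximizer $\hat\beta$ of $\ell$ over $|\beta-\beta_0|\le\delta/\lambda$. We write $\hat\theta=\lambda(\hat\beta-\beta_0)$.*

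On $\Omega_{\eta_0}$, the map $H$ contracts the real ball of radius $\delta$ into its interior, and $L$ is strictly concave there. So $\hat\theta$ is the fixed point of $H$. It is the only root of the likelihood equation, and the only maximizer, in that ball.

## 3 A complex normal representation of the scoring iterates

The LMLE is approached geometrically fast by the scoring iterates $\theta_t=H(\theta_{t-1})$. We show that, for expectations of holomorphic functions, these iterates may be replaced by non-random Lipschitz functions of a normal vector.

In outline the argument is as follows. The iterates solve a triangular system $x=G(x)$. A function of the solution can be written as a Gaussian integral in which $G$ enters only through an exponential. Taking expectations replaces $G$ by a non-random map $U$, and the integral formula is then read backwards.

As formal devices, the integral and the averaging are due to Martin, Siggia and Rose (1973) and De Dominicis (1978); see also Abdesselam (2003). The realization of given cumulants by creation and annihilation operators, as in Lehner (2002), is closely related. What we need is a version with an exponentially small error in high dimension.

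Let $g\in\mathbf C^d$ have density proportional to $e^{-|g|^2/\tau}$ on $\mathbb B(r)$, and let $\mathrm E^*$ denote expectation over $g$. When $\mathrm E^*$ is used we assume $d\tau\le r^2/16$, so that the ball carries at least half of the untruncated normal mass.

**Lemma 3.1.** *Let $U(x,z)\in\mathbf C^d$ and $F(x,z)\in\mathbf C$ be holomorphic on $\mathbb B(2r)\times\mathbb B(r)$. Suppose that $|U|\le r/2$ and that the $j$th coordinate of $U$ does not depend on $x_j,\dots,x_d$. For $|w|,|z|\le r$, the equation $x=w+U(x,z)$ has a unique solution $X(w,z)\in\mathbb B(2r)$. It is holomorphic, and*

$$\Big|\mathrm E^*\big\{F(g,\bar g)e^{\bar g\cdot U(g,\bar g)/\tau}\big\}-\mathrm E^*F(X(g,\bar g),\bar g)\Big|\le e^{-r^2/(8\tau)}\sup|F|. \tag{3.1}$$

*Proof.* For $0\le s\le1$, the iteration $x\mapsto w+sU(x,z)$ stays in $\mathbb B(3r/2)$. After $d$ steps it is constant and independent of its starting point. This gives a unique solution $X_s(w,z)$, holomorphic in $(w,z)$ and smooth in $s$.

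Assume $|F|\le1$ and put

$$V=U(X_s,z),\qquad A_s(w,z)=F(X_s,z)\exp\{-z\cdot(X_s-V)/\tau\}.$$

After normalization, the integrals of $A_0(g,\bar g)$ and $A_1(g,\bar g)$ over $\mathbb B(r)$ are the two expectations in (3.1).

Implicit differentiation gives $\partial_sX_s=(\partial_wX_s)V$. Moreover, $V_j$ does not depend on $w_j$. Hence

$$\partial_sA_s=\sum_jV_j\,\partial_{w_j}A_s=\sum_j\partial_{w_j}(V_jA_s).$$

By the divergence theorem,

$$\frac d{ds}\int_{\mathbb B(r)}A_s(g,\bar g)\,dg=\frac1{2r}\int_{|g|=r}(\bar g\cdot V)A_s\,d\sigma.$$

Let $y=r^2/\tau$. Since $X_s-V=g-(1-s)V$, we have $|A_s|\le e^{-y/2}$ on the sphere. The sphere has area $2\pi^dr^{2d-1}/(d-1)!$, and the normalizing constant is at least $(\pi\tau)^d/2$. The left side of (3.1) is therefore at most

$$\frac{y^de^{-y/2}}{(d-1)!}\le d\,4^de^{-y/4}\le e^{2d-y/4}\le e^{-y/8}.\qquad∎$$

Fix $T\ge1$ and a starting point $\theta_0=\vartheta$. Put $d=pT$ and write $x=(x_1,\dots,x_T)$, now with blocks $x_t\in\mathbf C^p$. Define

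$$\pi_t(x)=\vartheta+\sum_{j=1}^t2^{1-j}x_j,\qquad G_1=\nabla L(\vartheta),$$

$$G_t(x)=2^{t-1}\{H(\pi_{t-1})-H(\pi_{t-2})\}=2\int_0^1DH(\pi_{t-2}+s2^{2-t}x_{t-1})\,x_{t-1}\,ds,\quad t\ge2. \tag{3.2}$$

We have $|\pi_t(x)-\vartheta|\le\sqrt{4/3}\,|x|$. The solution of $x=G(x)$ satisfies $\pi_t(x)=\theta_t$.

Split $G=\bar G+G^\circ$, where $G^\circ$ is the part linear in $W$ and $\bar G$ is non-random. For $|\vartheta|+2|x|\le\delta$ and $t\ge2$, Lemma 2.2 gives

$$\begin{aligned}|\bar G_1|&\le C|\vartheta|,&|\bar G_t|&\le C(|\vartheta|+|x|)|x_{t-1}|,\\ [u\cdot G_1^\circ]&\le C|u|,&[u\cdot G_t^\circ]&\le C|u||x_{t-1}|.\end{aligned} \tag{3.3}$$

Let $\tau=Mh$, where $M\ge1$ is a large absolute constant to be chosen. For $0\le s\le1$ put

$$Z_t(s)=W(\vartheta)+M^{-1}\Big(\sum_{j<t}z_j\cdot G_j^\circ(x)+s\,z_t\cdot G_t^\circ(x)\Big).$$

By (3.3) and the Cauchy–Schwarz inequality,

$$[Z_t(s)]\le C(|\vartheta|+|z|/M). \tag{3.4}$$

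Define the non-random map $U=(U_1,\dots,U_T)$ by

$$u\cdot U_t(x,z)=u\cdot\bar G_t(x)+\int_0^1K'(Z_t(s);u\cdot G_t^\circ(x))\,ds,\qquad u\in\mathbf C^p. \tag{3.5}$$

Apart from $\vartheta$, the block $U_t$ depends only on $x_1,\dots,x_{t-1}$ and $z_1,\dots,z_t$. For real $\vartheta$, let $\mathrm P_\vartheta$ refer to the parameter $\beta=\beta_0+\vartheta/\lambda$, and put $J=I(\beta)$.

**Lemma 3.2.** *There is an absolute constant $0<\rho<\delta/6$ such that, for $M$ sufficiently large, $U$ is holomorphic for $|\vartheta|,|x|,|z|\le2\rho$ and*

$$|U_1|\le|z_1|/8,\qquad|U_t|\le|x_{t-1}|/8\quad(t\ge2). \tag{3.6}$$

*For real $\vartheta$,*

$$\mathrm E_\vartheta e^{z\cdot G(x)/\tau}=e^{z\cdot U(x,z)/\tau}, \tag{3.7}$$

*and the linear terms of $U_1$ and $U_t$, $t\ge2$, at $x=z=0$ are $Jz_1/(2M)$ and $2(\mathbf 1-J)x_{t-1}$. In particular, $\|\mathbf 1-J\|\le1/16$.*

*Proof.* Take $\rho$ so small that $[Z_t(s)]\le1/8$. For $t\ge2$, (3.3), (3.4) and the bound on $K'$ give $|U_t|\le C\rho|x_{t-1}|$. Since $u\cdot\bar G_1=-K'(W(\vartheta);u\cdot G_1^\circ)$, the bound on $K''$ gives $|U_1|\le C|z_1|/M$. This proves (3.6).

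Taking $u=z_t$ in (3.5) and summing over $t$, we get

$$z\cdot U=z\cdot\bar G+M\{K(Z_T(1))-K(W(\vartheta))\}.$$

As $d\mathrm P_\vartheta/d\mathrm P=\exp[\{W(\vartheta)-K(W(\vartheta))\}/h]$, this gives (3.7).

Finally, $K''(W(\vartheta);\cdot,\cdot)=h^{-1}\operatorname{cov}_\vartheta(\cdot,\cdot)$, so

$$K''(W(\vartheta);u\cdot\nabla W(\vartheta),v\cdot\nabla W(\vartheta))=u\cdot Jv.$$

Differentiating $\bar L=-K(W)$ twice then gives

$$u\cdot\nabla^2\bar L(\vartheta)v+K'(W(\vartheta);u\cdot\nabla^2W(\vartheta)v)=-u\cdot Jv.$$

Inserting these two identities in (3.5) yields the linear terms. ∎

For $\zeta=(w,z)\in\mathbb B(\rho)$, let $X^*(\zeta)$ solve $x=w+U(x,z)$, and define

$$\Theta_t(\zeta)=\pi_t(X^*(\zeta)).$$

This function is holomorphic in $(\zeta,\vartheta)$. It depends on $\zeta$ only through $\zeta^t$, the vector formed by the first $t$ blocks of $w$ and of $z$. By (3.6), $|X^*|\le(8|w|+|z|)/7$. Consequently

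$$|\Theta_t(\zeta)-\vartheta|\le2|\zeta|,\qquad|\Theta_t-\Theta_{t-1}|\le C2^{-t}. \tag{3.8}$$

Under $\mathrm E^*$ we always take $\zeta=(g,\bar g)$.

**Theorem 3.3.** *There are absolute constants $c_0$ and $M$ with the following property. Let $0<r\le\rho/100$ and $\Omega=\Omega_{c_0r}$. There is $c_r>0$ such that, if $pTh\le c_r$ and $\vartheta$ is real with $|\vartheta|\le c_r$, then $\mathrm P_\vartheta(\Omega^c)\le e^{-c_r/h}$ and*

$$\big|\mathrm E_\vartheta\{f(\theta_1,\theta_T)\mid\Omega\}-\mathrm E^*f(\Theta_1,\Theta_T)\big|\le e^{-c_r/h}\sup|f| \tag{3.9}$$

*for every $f$ holomorphic on $\mathbb B(\rho)\times\mathbb B(\rho)$. On $\Omega$, the points $\theta_t$ and $\hat\theta$ lie in $\mathbb B(5r)$, and $|\hat\theta-\theta_T|\le16^{-T}$.*

*Proof.* By (2.3), we can choose $c_0\le\eta_0$, independently of $M$ and $r$, so that $|G_1|\le r/4$ on $\Omega$ when $|\vartheta|\le c_0r$. Together with (2.4) this proves the last sentence. By (3.2) it also gives $|G|\le r/2$ on $\mathbb B(2r)$.

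Assume $|f|\le1$ and put $F(x)=f(\pi_1(x),\pi_T(x))$. On $\Omega$, apply Lemma 3.1 with the random map $G$ in place of $U$. The solution $X(w)$ does not depend on $z$, so circular symmetry gives $\mathrm E^*F(X(g))=F(X(0))$. Thus

$$\big|f(\theta_1,\theta_T)-\mathrm E^*\{F(g)e^{\bar g\cdot G(g)/\tau}\}\big|\le e^{-r^2/(8\tau)}\quad\text{on }\Omega. \tag{3.10}$$

For $|x|,|z|\le r$, the Cauchy–Schwarz inequality, Lemma 2.2, (3.3) and (3.4) give

$$\begin{aligned}\mathrm E_\vartheta\big\{|e^{z\cdot G(x)/\tau}|\,1_{\Omega^c}\big\}&=\mathrm E\big\{|e^{\{\bar L(\vartheta)+z\cdot\bar G/M+Z_T(1)\}/h}|\,1_{\Omega^c}\big\}\\&\le2^{p+1}\exp\big\{(C|\vartheta|^2+Cr^2/M-c_0^2r^2/16)/h\big\},\end{aligned}$$

where $C$ does not depend on $M$ or $r$. Fix $M$ so large that Lemma 3.2 holds and $C/M\le c_0^2/64$. If $c_r$ is small, the last bound is at most $e^{-c_0^2r^2/(32h)}$. The case $z=0$ bounds $\mathrm P_\vartheta(\Omega^c)$.

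Now integrate (3.10) over $\Omega$ and use (3.7). Up to an error exponentially small in $1/h$, the conditional expectation in (3.9) equals $\mathrm E^*\{F(g)e^{\bar g\cdot U(g,\bar g)/\tau}\}$. A second application of Lemma 3.1, this time to $U$, replaces it by $\mathrm E^*F(X^*)$. Decreasing $c_r$ absorbs the constants. ∎

The gain from (3.9) is that $g$ satisfies dimension-free concentration inequalities. A normal distribution conditioned on a convex set satisfies the same logarithmic Sobolev inequality as the unconditioned one (Bobkov and Ledoux, 2000). The standard consequences we need are that, for a smooth real function $Y$ of $g$,

$$\|Y-\mathrm E^*Y\|_j\le C\sqrt\tau\,\|\nabla Y\|_j\quad(j=2,4),\qquad\mathrm E^*e^{Y-\mathrm E^*Y}\le e^{\tau\sup|\nabla Y|^2/4}. \tag{3.11}$$

Complex functions are treated through their real and imaginary parts.

The last lemma of this section shows that the effective dimension of $g$ is $p$ rather than $pT$. Call $F$ *graded* if it is a constant plus $\sum_{t=1}^TF_t(\zeta^t)$, where $F_t$ is holomorphic on $\mathbb B(\rho/4)$ and $|F_t|\le C2^{-t}$.

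**Lemma 3.4.** *Let $F$ be graded and $r\le\rho/100$. With constants independent of $r$,*

$$|\nabla F(\zeta)-\nabla F(0)|\le C\sum_t2^{-t}|\zeta^t|,\qquad|\zeta|\le\rho/8, \tag{3.12}$$

$$|\mathrm E^*F(s\zeta+v)-F(v)|\le Cph,\qquad s\in\mathbf C,\ |s|\le5,\ v\in\mathbb B(\rho/20). \tag{3.13}$$

*Proof.* Cauchy's inequalities give $\|\nabla^2F_t\|\le C2^{-t}$ on $\mathbb B(\rho/8)$, which proves (3.12).

The Laplacian of $g\mapsto F(s\zeta+v)$ on $\mathbf R^{2d}$ is $4s^2\sum_j\partial_{w_j}\partial_{z_j}F$. At most $pt$ of the terms involve $F_t$, so the Laplacian is bounded by $C\sum_tpt2^{-t}\le Cp$. The mean over a sphere of radius $|g|$ therefore differs from the value at the centre by at most $Cp|g|^2/(4d)$. Since $\mathrm E^*|g|^2\le d\tau$, (3.13) follows. ∎

## 4 Asymptotic normality of the local maximum likelihood estimator

The usual proof of asymptotic normality shows that the remainder $\hat\beta-\beta_0-D_1$ is small. Its length may be of order $p\lambda$, so that proof stops when $p$ reaches $1/\lambda$. In the representation of Section 3, however, each coordinate of the non-linear term has a gradient of order only $\lambda\sqrt p$. It is therefore almost constant. We make this precise by means of characteristic functions, first for a general analytic function of the iterates.

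Let $f$ be holomorphic and bounded by one on $\mathbb B(\rho)\times\mathbb B(\rho)$, and real at real points. For real $\vartheta$ define

$$\gamma=\nabla_1f(\vartheta,\vartheta)+\sum_{t=0}^{T-1}(\mathbf 1-J)^t\,\nabla_2f(\vartheta,\vartheta),\qquad\sigma^2=\gamma\cdot J\gamma, \tag{4.1}$$

$$\mu=\mathrm E^*f(\Theta_1,\Theta_T),\qquad Y=\{f(\theta_1,\theta_T)-\mu\}/\lambda.$$

The number $\mu$ is real because $g$ and $\bar g$ have the same distribution. Let $\Phi$ be the standard normal distribution function.

**Lemma 4.1.** *Let $r$ be a sufficiently small absolute constant, and suppose that $pTh\le c$ and $|\vartheta|\le c$. Then*

$$|\mu-f(\vartheta,\vartheta)|\le Cph,\qquad|\mathrm E_\vartheta(Y^2\mid\Omega)-\sigma^2|\le Cph. \tag{4.2}$$

*If $\sigma^2\ge1/4$, then also*

$$\sup_x|\mathrm P_\vartheta(Y\le\sigma x\mid\Omega)-\Phi(x)|\le C(\lambda+ph). \tag{4.3}$$

*Proof.* By (3.8) and telescoping, $F=f(\Theta_1,\Theta_T)$ is graded. The first inequality in (4.2) follows from (3.13).

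Write

$$F(w,z)=F(0)+a\cdot w+a'\cdot z+R(w,z),$$

where $|a|+|a'|\le C$ and $R$ has no constant or linear term. By Lemma 3.2, the linear part of $X^*$ is given by

$$x_1=w_1+Jz_1/(2M),\qquad x_t=w_t+2(\mathbf 1-J)x_{t-1}.$$

Hence $a_1=\gamma$, $a_1'=J\gamma/(2M)$, and $a_t'=0$ for $t\ge2$. In particular $2Ma\cdot a'=\sigma^2$.

Let $\phi(s)=\mathrm E_\vartheta(e^{isY}\mid\Omega)$ for complex $|s|\le\epsilon/\lambda$, where $\epsilon$ is small in terms of $r$. Put

$$\kappa=is/\lambda,\qquad v=\kappa\tau(a',a),\qquad\text{so that }|v|\le C\lambda|s|\le C\epsilon.$$

Theorem 3.3 replaces $\phi(s)$ by $\mathrm E^*\exp\{\kappa(a\cdot g+a'\cdot\bar g+R-\mathrm E^*R)\}$. Apply Lemma 3.1 to this expectation with the constant map $\kappa\tau a'$. Then apply it again, with $g$ and $\bar g$ interchanged, with the constant map $\kappa\tau a$. The result is

$$\tilde\phi(s)=e^{-\sigma^2s^2/2}\,\mathrm E^*\exp[\kappa\{R(\zeta+v)-\mathrm E^*R(\zeta)\}],$$

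since $\kappa^2\tau a\cdot a'=-\sigma^2s^2/2$.

The test functions in these three steps are bounded by $e^{C\epsilon/h}$. For small $\epsilon$ the total error is therefore at most $Ce^{-c_r'/h}$ for some $c'_r>0$. The difference $\phi-\tilde\phi$ is holomorphic and vanishes at zero. We may assume $\lambda\le\epsilon$, and Schwarz's lemma gives

$$|\phi(s)-\tilde\phi(s)|\le C|s|e^{-c'_r/h}. \tag{4.4}$$

Split $R(\zeta+v)-\mathrm E^*R(\zeta)=\Delta_1+\Delta_2$, where $\Delta_1$ is its mean and $\Delta_2$ is centred. Put $\omega(s)=ph|s|^2+\lambda|s|^3$.

The function $e(v)=\mathrm E^*R(\zeta+v)-R(v)$ is holomorphic, and by (3.13) it is bounded by $Cph$ on $\mathbb B(\rho/20)$. Since $\Delta_1=R(v)+e(v)-e(0)$,

$$|\kappa\Delta_1|\le C|\kappa|(|v|^2+ph|v|)\le C\omega(s).$$

Next, $\|\zeta^t\|_4\le C\sqrt{pt\tau}$. By (3.12), $|\nabla R(\zeta+v)|$ has $L^4$ norm at most $C(\sqrt{ph}+\lambda|s|)$ and supremum at most $C(r+\epsilon)$. Thus (3.11) gives

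$$\|\kappa\Delta_2\|_4^2\le C\omega(s),\qquad\mathrm E^*e^{2|\kappa\Delta_2|}\le4e^{C(r+\epsilon)^2|s|^2}.$$

Using $|e^y-1-y|\le|y|^2e^{|y|}$ and the Cauchy–Schwarz inequality, we conclude that

$$|e^{\sigma^2s^2/2}\tilde\phi(s)-1|\le C\omega(s)\exp\{C(r+\epsilon+ph)|s|^2\}. \tag{4.5}$$

The constants in (4.5) do not depend on $r$. Fix first $r$, then $\epsilon$, and then $c$, so that the last exponent is at most $|s|^2/16$.

Letting $s\to0$ in (4.5) gives $|\tilde\phi''(0)+\sigma^2|\le Cph$. By (4.4) and Cauchy's inequality the same holds for $\phi$, which completes (4.2).

If $\sigma^2\ge1/4$, Esseen's smoothing inequality bounds the left side of (4.3) by

$$C\lambda+C\int_0^{\epsilon/\lambda}\big\{(ph\,s+\lambda s^2)e^{-s^2/16}+e^{-c/h}\big\}\,ds\le C(\lambda+ph).\qquad∎$$

From now on $r$ has the value fixed in this proof.

**Theorem 4.2.** *There are absolute constants $c$ and $C$ with the following property. Assume Conditions 2.1 and $p\lambda^2\log(1/\lambda)\le c$. Let $\hat\beta$ be any LMLE and put $b=\mathrm E\hat\beta-\beta_0$. Then:*

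*(1) With probability at least $1-e^{-c/\lambda^2}$, the likelihood equation has exactly one root in $|\beta-\beta_0|\le\delta/\lambda$, and this root is the unique maximizer of the likelihood there.*

*(2) We have $|b|\le Cp\lambda$, and for every unit vector $u\in\mathbf R^p$,*

$$\sup_x\big|\mathrm P\{u\cdot(\hat\beta-\beta_0-b)\le x\}-\Phi(x)\big|\le C(\lambda+p\lambda^2). \tag{4.6}$$

*(3) For every unit vector $u\in\mathbf R^p$,*

$$\mathrm E\{u\cdot(\hat\beta-\beta_0-b-D_1)\}^2\le Cp\lambda^2. \tag{4.7}$$

*If $D_k$ is non-random for all $k\ge2$, as in a linear exponential family, the condition $p\lambda^2\le c$ suffices.*

*Proof.* Assertion (1) follows from Lemma 2.2(4) and the remark after Definition 2.3. It needs only $p\lambda^2\le c$.

Take $\vartheta=0$ and $T=\lceil\log(1/\lambda)\rceil$. Then $J=\mathbf 1$, $\theta_1=\lambda D_1$, and $|\hat\theta-\theta_T|\le16^{-T}\le h$ on $\Omega$.

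Apply Lemma 4.1 to $f=u\cdot\theta_T$, for which $\sigma=1$. Since $\hat\theta$ is bounded, Theorem 3.3 gives $|u\cdot\mathrm E\hat\theta-\mu|\le Ch$. Hence $|u\cdot b|\le Cp\lambda$ by (4.2). On $\Omega$, the variable $u\cdot(\hat\beta-\beta_0-b)$ differs from $Y$ by at most $C\lambda$. Thus (4.3) proves (2).

Next take $f=u\cdot(\theta_T-\theta_1)$, for which $\sigma=0$. By (4.2),

$$\mathrm E\big[\{u\cdot(\hat\beta-\beta_0-D_1)-\mu/\lambda\}^2\,1_\Omega\big]\le Cph.$$

The fourth moment of $u\cdot D_1$ is bounded, so the complement of $\Omega$ contributes at most $Ch^{-1}e^{-c/h}\le Ch$. As $\mathrm ED_1=0$, the left side of (4.7) is a variance, and (3) follows.

Suppose finally that $W=W_1$. For $|y|<\delta/2$, let $\Psi(y)$ be the fixed point in $\mathbb B(\delta)$ of the contraction $\theta\mapsto y+\theta+\nabla\bar L(\theta)$. This map is non-random and holomorphic, with $\Psi(0)=0$ and $D\Psi(0)=\mathbf 1$. On $\Omega$ we have exactly $\hat\theta=\Psi(\theta_1)$. The argument above therefore applies with $T=1$, to $u\cdot\Psi(\theta_1)$ and to $u\cdot\{\Psi(\theta_1)-\theta_1\}$. ∎

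Along a sequence of models with $\lambda_n\to0$ that satisfies (1.1), the right sides of (4.6) and (4.7) tend to zero. By the Cramér–Wold device, the LMLE is then asymptotically normal in the sense of Skovgaard's Definition 2.3, with expectations $\beta_0+b_n$ and the inverse Fisher informations as variances. If $p\lambda\to0$, the bias may be omitted. For fixed $p$, summing (4.7) over a basis recovers assertion (3) of his theorem, now with a rate.

## 5 Removal of the bias

When $p\lambda$ is large, the centring in Theorem 4.2 depends appreciably on the true parameter. We now construct a single estimator that is correctly centred throughout a ball of radius $c/\lambda$. For independent replications this is a neighbourhood that does not shrink with $n$.

The idea of inverting the expectation operator by a Neumann series is that of iterated bootstrap bias reduction, as in Koltchinskii (2022). Here it is applied to the representation of Section 3, on a space of polynomials.

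**Theorem 5.1.** *Assume Conditions 2.1 and (1.1), and put $T=\lceil\log(1/\lambda)\rceil$. There is a real polynomial map $Q:\mathbf R^p\to\mathbf R^p$ of degree at most $2T$, depending only on the model, $\beta_0$ and $\lambda$, such that $\beta^*=\beta_0+Q(\hat\theta)/\lambda$ satisfies*

$$\sup_x\bigg|\mathrm P_\beta\bigg\{\frac{u\cdot(\beta^*-\beta)}{\{u\cdot I(\beta)^{-1}u\}^{1/2}}\le x\bigg\}-\Phi(x)\bigg|\le C(\lambda+p\lambda^2)$$

*for all $u\ne0$ and all $|\beta-\beta_0|\le c/\lambda$.*

*Proof.* Let $\mathcal P$ be the space of polynomials on $\mathbf C^p$ of degree at most $2T$, and let $\|\cdot\|$ be the supremum norm on $\mathbb B(\rho)$. Showing the dependence on $\vartheta$ explicitly, define the holomorphic function

$$(\mathcal Bq)(\vartheta)=\mathrm E^*q(\Theta_T(\zeta;\vartheta))-q(\vartheta).$$

We first prove that

$$\|\mathcal Bq\|\le\|q\|/6,\qquad q\in\mathcal P. \tag{5.1}$$

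Fix $\vartheta\in\mathbb B(\rho)$. The function $e(s)=\mathrm E^*q(\Theta_T(s\zeta;\vartheta))$ is even and holomorphic for $|s|\le5$. Hence

$$|(\mathcal Bq)(\vartheta)|=|e(1)-e(0)|\le\tfrac1{24}\max_{|s|=5}|e(s)|.$$

For $|s|=5$ put $\Delta=\Theta_T(s\zeta;\vartheta)-\vartheta$. It is a $C$-Lipschitz function of $g$. Since $u\cdot\Theta_T$ is graded for every complex unit vector $u$, (3.13) gives $|\mathrm E^*\Delta|\le Cph$. Applying (3.11) to the $p$ coordinates then gives $\mathrm E^*|\Delta|^2\le Cph$. Thus $Y=|\vartheta+\Delta|^2-|\vartheta|^2$ is $C$-Lipschitz and $|\mathrm E^*Y|\le Cph$.

The maximum principle on complex lines gives $|q(\theta)|\le\|q\|\max(1,|\theta|/\rho)^{2T}$. Therefore, by (3.11),

$$|e(s)|\le\|q\|\,\mathrm E^*e^{T|Y|/\rho^2}\le2\|q\|e^{CTph+CT^2h}\le4\|q\|$$

if $c$ in (1.1) is small. This proves (5.1).

Let $\mathcal V$ multiply the homogeneous part of degree $j$ of a holomorphic function by $\min\{1,(2-j/T)_+\}$. This operator is convolution with the de la Vallée Poussin kernel over the rotations $\vartheta\mapsto e^{it}\vartheta$, so its norm is at most $3$. Hence $\mathcal V\mathcal B$ maps $\mathcal P$ into itself with norm at most $1/2$.

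For $u\in\mathbf R^p$, put $l_u(\theta)=u\cdot\theta$ and

$$q_u=\sum_{j\ge0}(-\mathcal V\mathcal B)^jl_u.$$

This polynomial has real coefficients and is linear in $u$, so $q_u=u\cdot Q$ defines $Q$. Let $|u|=1$. By (3.13),

$$\|q_u\|\le2\rho\le1,\qquad\|q_u-l_u\|\le6\|\mathcal Bl_u\|\le Cph.$$

Furthermore,

$$q_u+\mathcal Bq_u-l_u=\mathcal Bq_u-\mathcal V\mathcal Bq_u.$$

The right side has norm at most one and no terms of degree $T$ or less. By Schwarz's lemma it is at most $16^{-T}\le h$ on $\mathbb B(\rho/16)$.

Now apply Lemma 4.1 to $f=q_u(\theta_T)$, with $\vartheta=\lambda(\beta-\beta_0)$. We have just shown that $\mu=u\cdot\vartheta+O(h)$. Cauchy's inequality gives $\nabla q_u(\vartheta)=u+O(ph)$, and the sum in (4.1) is $J^{-1}+O(h)$. Hence $\sigma^2=u\cdot J^{-1}u+O(ph)$. Finally, $|q_u(\hat\theta)-q_u(\theta_T)|\le Ch$ on $\Omega$. The assertion follows from (4.3) and $\mathrm P_\vartheta(\Omega^c)\le e^{-c/h}$. ∎

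## 6 Curved normal and Poisson models

We first note a class of models in which the index does not grow with the dimension. Under $\beta_0$, let $Y_1,\dots,Y_N$ be independent and standardized, with $|\operatorname{cum}_mY_i|\le(m-1)!\lambda^{m-2}$. Let the density relative to $\beta_0$ be proportional to $\exp\{\sum_{k\ge1}\eta_k(\beta-\beta_0)\cdot y\}$. Here $\eta_1$ is a linear isometry, and $\eta_k$ is a homogeneous polynomial map of degree $k$ with $|\eta_k(v)|\le\lambda^{k-1}|v|^k$. Hölder's inequality gives (2.1), and Conditions 2.1 hold with $2\lambda$ in place of $\lambda$, whatever $N$ and $p$ are. Two such models show that the bounds in Theorem 4.2 have the right order.

First let $p\ge2$ and $\beta_0=0$. Let $Y\in\mathbf R^p$ be normal with identity variance and mean

$$\Big(\beta_1+\lambda\sum_{j\ge2}\beta_j^2,\ \beta_2,\dots,\beta_p\Big).$$

Conditions 2.1 hold with $\lambda$ itself. The likelihood equation has a single root, so outside an event of probability $e^{-c/\lambda^2}$,

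$$\hat\beta_1=Y_1-\lambda\chi,\qquad\chi=\sum_{j\ge2}Y_j^2.$$

Up to exponentially small terms, $b_1=-\lambda(p-1)$, and the left side of (4.7) for the first coordinate equals $2\lambda^2(p-1)$. Moreover, for any centring $t$, conditioning on $\chi$ gives

$$\Phi(1)-\Phi(-1)-\mathrm P(|Y_1-\lambda\chi-t|\le1)\ge c\,\mathrm E\min\{(\lambda\chi+t)^2,1\}\ge c\min(p\lambda^2,1).$$

The last step holds because $\chi$ puts mass at most $1/2$ on any interval of length $c\sqrt p$. So the term $p\lambda^2$ in (4.6) cannot be reduced.

Secondly, let $Y_1$ be Poisson with mean $\lambda^{-2}e^{\lambda\beta_1}$, and let $Y_2,\dots,Y_p$ be independent normal observations with means $\beta_j$ and unit variance. Conditions 2.1 again hold at $\beta_0=0$. The distribution of $\hat\beta_1$ has an atom of size at least $c\lambda$, so the term $\lambda$ in (4.6) cannot be reduced either.

## 7 A model with a hidden sign

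The preceding examples suggest that $p\lambda^2\to0$ might be sufficient for every analytic model. We show that it is not. The observed information in the model below depends on a random sign. This sign has almost no effect on the cumulants in (2.1), but it shifts the estimator by many standard errors.

**Theorem 7.1.** *For every $0\le\gamma_0<1/2$ there is a sequence of models satisfying Conditions 2.1, with $\lambda\to0$ and*

$$p\lambda^2\{\log(1/\lambda)\}^{\gamma_0}\to0,$$

*such that the first coordinate of the LMLE is not tight under any non-random centring.*

*Proof.* Fix $\gamma\in(\gamma_0,1/2)$. Let $k\to\infty$ through odd integers, and put

$$q=k!,\qquad N=2^{-k}q,\qquad a=k^{-\gamma}.$$

Let $\xi=\pm1$ be a fair sign and $\nu$ an independent Poisson variable with mean $N$. Given these, let $\Pi_1,\dots,\Pi_\nu$ be independent and uniform among the $k\times k$ signed permutation matrices with determinant $\xi$. Let $\Gamma$ be an independent $q\times k\nu$ matrix of standard normal variables. Define

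$$\Lambda=\bigoplus_{i=1}^\nu(2\cdot\mathbf 1+\Pi_i+\Pi_i^T),\qquad\Sigma=\Gamma\Lambda\Gamma^T/q,\qquad A=a\Sigma.$$

The eigenvalues of $\Lambda$ lie in $[0,4]$, and the distribution of $A$ is rotation invariant.

We begin by bounding the cumulants of $A$. Take real unit vectors $v_1,\dots,v_m$ and complex $t_j$ with $\sum|t_j|\le1/16$. For independent standard normal vectors $\Gamma_1,\dots,\Gamma_k$ in $\mathbf R^q$, put

$$B_{il}=\sum_jt_j(\Gamma_i\cdot v_j)(\Gamma_l\cdot v_j),\qquad b_i=\sum_j|t_j|(\Gamma_i\cdot v_j)^2.$$

Let $\Pi$ be uniform among all signed permutation matrices, and define

$$\phi_0=\mathrm Ee^{2\operatorname{tr}B+2\operatorname{tr}\Pi B},\qquad\phi_1=\mathrm E\big(e^{2\operatorname{tr}B+2\operatorname{tr}\Pi B}\det\Pi\big).$$

Given $\xi$, each $\Pi_i$ has density $1+\xi\det\Pi$ with respect to the uniform distribution. Hence

$$\mathrm E\exp\Big(q\sum_jt_j\,v_j\cdot\Sigma v_j\Big)=e^{N(\phi_0-1)}\cosh(N\phi_1). \tag{7.1}$$

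We have $|B_{il}|\le(b_i+b_l)/2$, and Jensen's inequality gives $\mathrm Ee^{4b_i}\le\sqrt2$. Thus $|\phi_0|\le2^k$. Averaging over $\Pi$ gives

$$\phi_1=\mathrm E\big\{e^{2\operatorname{tr}B}\det(\sinh2B_{il})_{i,l}\big\}/k!.$$

Write $2B_{il}=y_i\cdot y_l$, where $y_i\in\mathbf C^m$ and $|y_i|^2=2b_i$. The vectors $\tilde y_i=\bigoplus_{j\text{ odd}}y_i^{\otimes j}/\sqrt{j!}$ satisfy $\tilde y_i\cdot\tilde y_l=\sinh2B_{il}$. The Gram–Hadamard inequality bounds the determinant by $\prod|\tilde y_i|^2\le\exp(2\sum b_i)$. So $|\phi_1|\le2^k/k!$, that is, $|N\phi_1|\le1$.

It follows that (7.1) has a holomorphic logarithm bounded by $Cq$. Cauchy's inequality on $|t_j|\le1/(16m)$ gives, for all $m\ge1$ and an absolute constant $C_1$,

$$|\operatorname{cum}(v_1\cdot Av_1,\dots,v_m\cdot Av_m)|\le Cq\Big(\frac{16ma}q\Big)^m\le(m-1)!\,C_1a\Big(\frac{C_1a}q\Big)^{m-1}. \tag{7.2}$$

Put $h=\lambda^2=C_1a/q$ and $p=q+1$, and take $k$ so large that $C_1a\le1$. Then $p\lambda^2=O(k^{-\gamma})$ and $\log(1/\lambda)\sim\frac12k\log k$, so the growth condition of the theorem holds.

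We now define the model, with $\beta_0=0$ and $\lambda\beta=\theta=(\alpha,x)\in\mathbf R\times\mathbf R^q$, $|\theta|<1$. There are three independent observations. The first two are

$$S_0\sim N(\alpha+|x|^2/2,\ h),\qquad S\sim N(x,\ h\mathbf 1).$$

The third is a matrix $A$ with density $\exp[\{x\cdot Ax/2-\psi(|x|^2)\}/h]$ relative to the distribution above, where $\psi(t)=h\log\mathrm Ee^{tA_{11}/(2h)}$. By (7.2), $\psi$ is analytic for $|t|<2$, with $\psi'(0)=O(a)$ and $|\psi''|\le C$ on $[0,1]$. Also $\psi'\ge0$.

The Fisher information for $\beta$ at zero is the identity. Furthermore,

$$W_1=\alpha S_0+x\cdot S,\qquad W_2=\tfrac12\{|x|^2S_0+x\cdot(A-\mathrm EA)x\},$$

and the remaining $W_j$ vanish. So (7.2) implies (2.2), and Conditions 2.1 hold. Since $ph\to0$, the LMLE solves the likelihood equations with probability tending to one. They read

$$\hat\alpha=S_0-|\hat x|^2/2,\qquad\hat x=\big[\{1+2\psi'(|\hat x|^2)\}\mathbf 1-A\big]^{-1}S.$$

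With probability tending to one we have $k\nu\le q$ and $\|A\|\le Ca$, and then $|\hat x|\le2|S|=o_P(1)$.

Suppose that $\hat\alpha/\lambda$ is tight after centring. Then $|\hat x|^2=t_k+O_P(\lambda)$ for some constants $t_k\ge0$ tending to zero. Put $\sigma_k=1+2\psi'(t_k)$, so that $\sigma_k\to1$. It follows that

$$|(\sigma_k\mathbf 1-A)^{-1}S|^2=t_k+O_P(\lambda).$$

Given $A$ with $\|A\|\le Ca$, the left side has mean $h\operatorname{tr}(\sigma_k\mathbf 1-A)^{-2}$ and standard deviation $O(h\sqrt q)=O(\lambda)$. With $a'=a/\sigma_k$, we obtain

$$\operatorname{tr}(\mathbf 1-a'\Sigma)^{-2}=\text{constant}+O_P(1/\lambda),\qquad1/\lambda=q^{1/2+o(1)}. \tag{7.3}$$

We contradict (7.3) by computing the effect of $\xi$ on this trace. Condition on $\Lambda$, with $k\nu\le q$. The standard bound for the norm of a Gaussian matrix gives $\mathrm E(\|\Gamma\|^2/q)^j\le C^j$ for $j\le2q$. The trace in (7.3) therefore differs by $o_P(1)$ from

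$$Z=\sum_{j=0}^q(j+1)a'^j\operatorname{tr}\Sigma^j.$$

The gradient of $\operatorname{tr}\Sigma^j$ with respect to $\Gamma$ is $2j\Sigma^{j-1}\Gamma\Lambda/q$. The Gaussian Poincaré inequality gives $\operatorname{var}(\operatorname{tr}\Sigma^j\mid\Lambda)\le C^j$, and so $Z=\mathrm E(Z\mid\Lambda)+O_P(1)$.

By Wick's formula,

$$\mathrm E(Z\mid\Lambda)=qP(\mu_1,\dots,\mu_q),\qquad\mu_l=\operatorname{tr}\Lambda^l/q,$$

where $P$ is a polynomial with non-negative coefficients that do not depend on $\Lambda$ or its size. The pairing that joins each $\Gamma^T$ to the following $\Gamma$ shows that the monomial $\mu_k$ has coefficient at least $a'^k$.

Taking $\Lambda$ equal to $16$ times the $q\times q$ identity shows that $P(16,16^2,\dots,16^q)\le C$. Since $P$ is increasing and convex in each variable, $\partial_lP\le C16^{-l}$ on the box $0\le\mu_j\le4^j$. Given $\xi$, the compound Poisson variable $q\mu_l$ has standard deviation at most $k4^l\sqrt N$. Writing $\mu_l^\xi=\mathrm E(\mu_l\mid\xi)$, we conclude that

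$$\operatorname{tr}(\mathbf 1-a'\Sigma)^{-2}=qP(\mu^\xi)+O_P(\sqrt q). \tag{7.4}$$

It remains to compare $\mu^+$ and $\mu^-$. For a uniform signed permutation, the products of the signs along its cycles are independent fair signs. The determinant contains the product of all of them, while $\operatorname{tr}\Pi^j$ is a sum of terms involving one cycle each. So only permutations with a single cycle contribute to $\mathrm E(\operatorname{tr}\Pi^j\det\Pi)$, and these have probability $1/k$. As $k$ is odd, the expectation equals $1$ when $j$ is an odd multiple of $k$, and $0$ otherwise.

The expansion $(2\cdot\mathbf 1+\Pi+\Pi^{-1})^l=\sum_{|j|\le l}\binom{2l}{l+j}\Pi^j$ now shows that $\mu_l^+\ge\mu_l^-$ for all $l$, and that $\mu_k^+-\mu_k^-=4N/q$. Hence

$$qP(\mu^+)-qP(\mu^-)\ge4Na'^k=q^{1-\gamma+o(1)}.$$

Since $1-\gamma>1/2$ and each value of $\xi$ has probability $1/2$, (7.4) contradicts (7.3). ∎

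In this example the LMLE is unique with probability tending to one, and every linear function of the score is exactly normal. Asymptotic normality of the estimator fails only through the randomness of the observed information, in agreement with the last sentence of Theorem 4.2.
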